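\documentclass[final,5p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\KL}{\mathrm D}
\newcommand{\Oh}{\mathcal O}

\begin{document}

\begin{frontmatter}

\title{Frequency Normalisation with Escape Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Entropy coding \sep asymmetric numeral systems \sep
Kullback-Leibler divergence \sep integer normalisation \sep escape symbols
\end{keyword}

\begin{abstract}
Range coders and asymmetric numeral systems code from a table of integer frequencies with a fixed total $M$. On $r$ symbols, even the best table can lose about $r/M$ nats per symbol. We ask how much of this loss remains when the symbols are divided among $k$ tables of total $M$ linked by escape symbols. For all $k\ge1$ and $2\le r\le M/2$ we show that the worst-case Kullback-Leibler divergence is, up to absolute constants,
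\[
\frac1M+\frac{(r/M)^{2-2^{1-k}}}{\max\{1,\;k-\log_2\log_2(M/r)\}^{4}}.
\]
With one escape it is asymptotic to $\max\{1/M,(r/M)^{3/2}/\sqrt{54}\}$ as $r/M\to0$. With unlimited tables it is exactly $\log\frac M{M-1}$ for all $r,M\ge2$, which for $M=2$ is the one-bit bound for prefix codes. For fixed $k$ and $r\le M/2$, tables meeting the worst-case order can be found in linear time under unit-cost arithmetic. Finding the exact optimum is NP-hard already for two tables when the input is written in binary.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $p$ be a law on $r\ge2$ symbols, all of positive probability, and let $M\ge2$ be an integer. A range coder, or a coder based on asymmetric numeral systems (ANS)~\cite{Duda}, replaces $p$ by a table of positive integer frequencies with sum $M$. Szewczyk~\cite{Szewczyk} finds the table of least Kullback-Leibler divergence in linear time, and shows that its divergence is $\log\frac M{M-r+1}$ nats in the worst case. The loss comes from rare symbols, each of which occupies a whole unit of frequency. One could instead let them share an escape symbol and tell them apart with a second table. We ask how much of the loss survives when $k$ tables are allowed.

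A \emph{table tree} is a rooted tree whose leaves are the symbols, each occurring once. Every internal node, or \emph{table}, has at least two children, its \emph{entries}, which carry positive integer frequencies with sum $M$. An entry that is itself a table is an \emph{escape}. A symbol is coded by calling the unchanged coder once for each table on its path. In constructions we also tolerate tables with one entry, since they cost nothing and can be contracted.

The \emph{mass} $p_v$ of a node $v$ is the probability of the symbols below it. Its \emph{weight} $q_v$ is the product of the relative frequencies on the path from the root to $v$. The weights of the leaves form a law $q$, and the chain rule gives
\begin{equation}\label{eq:chain}
\KL(p\|q)=\sum_{\text{tables }v}p_v\,\KL(p^v\,\|\,m^v/M),
\end{equation}
where $p^v$ is the conditional law on the entries of $v$ and $m^v$ is their frequency vector. Let $\rho_k(p,M)$ be the least value of $\KL(p\|q)$ over trees with at most $k$ tables, and put
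\[
W_k(r,M)=\sup_p\rho_k(p,M).
\]
As in~\cite{Szewczyk}, we count neither the description of the tables nor the loss caused by the finite state of the coder. There are finitely many trees, so $\rho_k$ extends continuously to the closed simplex. Lower bounds on $W_k$ may therefore use symbols of probability zero.

Throughout, $x=r/M$, and for $x\le\frac12$ we write $\kappa=\log_2\log_2(1/x)$. Our main result, Theorem~\ref{thm:main}, determines $W_k$ up to absolute constants for all $k$ and all $x\le\frac12$. There are three regimes. At first each new table halves the distance of the exponent of $x$ from $2$. After about $\kappa$ tables the loss falls with the fourth power of the number of further tables. It stops falling at order $1/M$. Table~\ref{tab:res} lists the results.

Our estimates use the non-negative function $\delta(s,t)=s\log(s/t)-s+t$, for which $\KL(p\|q)=\sum_a\delta(p_a,q_a)$. The inequality $\log z\le z-1$ and Taylor's formula in $s$ give
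\begin{align}
\delta(s,t)&\le\frac{(s-t)^2}{t},\qquad
\delta(s,t)\le\frac{(s-t)^2}{2t}\ \text{ if }s\ge t,\label{eq:up}\\
\delta(s,t)&\ge\frac{(s-t)^2}{2\max\{s,t\}}\ge\frac{\eta^2}{2(s+\eta)}
\ \text{ if }|s-t|\ge\eta>0.\label{eq:low}
\end{align}

\begin{table}[t]
\centering\footnotesize
\caption{Worst-case divergence (nats) with $k$ tables, for $r,M\ge2$. The first row is from~\cite{Szewczyk}; the others are proved here.}
\label{tab:res}
\begin{tabular}{lll}
\hline
tables & $W_k(r,M)$ & range\\
\hline
$k=1$ & $\log\frac M{M-r+1}$ & $x\le1$\\
$k=2$ & $\sim\max\{1/M,\ x^{3/2}/\sqrt{54}\}$ & $x\to0$\\
$k\le\kappa+1$ & $\Theta(1/M+x^{2-2^{1-k}})$ & $x\le1/2$\\
$k\ge\kappa+1$ & $\Theta(1/M+x^2/(k-\kappa)^4)$ & $x\le1/2$\\
$k\ge r-1$ & $\log\frac M{M-1}$ & all $x$\\
\hline
\end{tabular}
\end{table}

\section{Prior Art}

The case of one table is well understood. Geiger and B\"ocherer~\cite{GB} gave an exact greedy algorithm and bounds that depend on $p$. Szewczyk~\cite{Szewczyk} gave a linear-time algorithm and the value of $W_1$, which also appears in Luo, Gabrys and Farnoud~\cite{LGF}. Adler, Tang and Polyanskiy~\cite{ATP} obtain small divergence by companding the probabilities. This reduces the space needed to store a law, but does not produce integer tables of a given total.

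Coding a symbol in several steps is an old device. Escapes are familiar from adaptive modelling~\cite{CW}. Ryabko, Astola and Egiazarian~\cite{RAE} group symbols for speed, and bound the loss from treating the members of a group as equiprobable. Moffat and Petri~\cite{MP} reduce large alphabets to make them suitable for ANS. We know of no earlier determination of the normalisation loss as a function of the number of tables.

For $M=2$ a table tree is a binary prefix code. Kraj\v ci, Liu, Mike\v s and Moser~\cite{KLMM} proved that Fano's code loses at most $1-\min_ap_a$ bits; see~\cite{Fano} for bounds in terms of the largest probability. Theorem~\ref{thm:all} extends the bound of~\cite{KLMM} to every $M$. Its method of charging each split to a neighbouring symbol comes from the analysis of Fano codes and weight-balanced trees~\cite{KLMM,Horibe}. The multiplier in Lemma~\ref{lem:one} is a standard tool in apportionment~\cite{DK}.

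\section{An \texorpdfstring{$\Oh(kr)$}{O(kr)} normaliser with \texorpdfstring{$k$}{k} tables}

We begin with a bound for one table that charges each entry separately. For $r<M$ put $N=M-r$ and $y=r/N$.

\begin{lemma}\label{lem:one}
Every positive law $p$ on at most $r<M$ symbols satisfies
\[
\rho_1(p,M)\le\sum_a\min\Bigl\{\frac1N,\ \frac1{8N^2p_a}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $m$ be an optimal table. No transfer of one unit improves it, so, as in~\cite{Szewczyk},
\[
\frac1t:=\max_ap_a\log\frac{m_a+1}{m_a}
\le\min_{a:\,m_a\ge2}p_a\log\frac{m_a}{m_a-1}.
\]
Hence $m_a$ minimises the convex function $j\mapsto\delta(tp_a,j)$ over the positive integers. In particular $m_a<tp_a+1$, and summing gives $t>N$. Also
\[
\sum_a\delta(tp_a,m_a)=t\rho_1(p,M)+\delta(t,M)\ge t\rho_1(p,M).
\]
It remains to show that $\min_{j\ge1}\delta(s,j)\le\min\{1,1/(8s)\}$ for $s>0$. The choice $j=\lceil s\rceil$ gives the bound $1$. For the other, let $z=1/(e^{1/s}-1)$, so that $\delta(s,z)=\delta(s,z+1)$. By convexity, $\theta=s-z$ lies in $(0,1)$ and
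\[
\begin{aligned}
\delta(s,\lceil z\rceil)&\le\delta(s,z)\\
&=s\bigl(\log(1-\theta+\theta e^{1/s})-\theta/s\bigr)\le\frac1{8s}.
\end{aligned}
\]
The last step is Hoeffding's lemma~\cite{Hoeffding} in the form $\log(1-\theta+\theta e^u)-\theta u\le u^2/8$.
\end{proof}

Fix the shape of a tree on $r<M$ symbols and normalise each table optimally. No table has more than $r$ entries. By~\eqref{eq:chain} and Lemma~\ref{lem:one}, the divergence is at most the sum of the \emph{charges} of all entries, where an entry of mass $w$ in a table of mass $P$ is charged
\begin{equation}\label{eq:charge}
\min\Bigl\{\frac PN,\ \frac{P^2}{8N^2w}\Bigr\}.
\end{equation}
Algorithm~\ref{alg:chain} arranges the tables in a chain, with thresholds chosen so that all symbols have the same bound on their charge.

\begin{algorithm}[t]
\caption{Normalisation with a chain of escapes}
\label{alg:chain}
\begin{algorithmic}[1]
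\Require law $p$ on $r\le M/2$ symbols, table budget $k$
\State $\beta\gets r/(8(M-r))$, $h\gets0$
\While{$h<k-1$ and $\beta\le1/4$}
  \State $\beta\gets\sqrt\beta$, $h\gets h+1$
\EndWhile
\State $b_i\gets\beta^{2^i-1}$ for $0\le i\le h$
\State put each symbol $a$ in table $i$, for the largest $i\le h$ such that $i=0$ or $p_a\le b_i/r$
\State give each table $i<h$ an escape to table $i+1$
\State delete tables of mass zero and contract those with one entry
\State normalise each table optimally, using~\cite{Szewczyk}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:chain}
For $2\le r\le M/2$ and $k\ge1$, Algorithm~\ref{alg:chain} returns a tree with at most $k$ tables and
\[
\KL(p\|q)\le\frac4M+2x^{2-2^{1-k}}.
\]
The expected number of coder calls per symbol is at most $2$. The running time is $\Oh(kr)$ if arithmetic operations, square roots and logarithms take constant time.
\end{theorem}

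\begin{proof}
We have $y\le2x\le1$, and on leaving the loop $\beta^{2^h}=y/8$ and $\beta\le\frac12$. Table $i$ has mass at most $b_i$. A symbol in table $i<h$ has $p_a>b_{i+1}/r$, so its charge is at most
\[
\frac{r\,b_i^2}{8N^2b_{i+1}}=\frac{y^2}{8\beta r}.
\]
A symbol in table $h$ is charged at most $b_h/N$, which is the same number. The escape in table $i$ is charged at most $b_i/N$. Thus
\begin{equation}\label{eq:explicit}
\KL(p\|q)\le\frac{y^2}{8\beta}+\frac1N\sum_{i<h}b_i.
\end{equation}
Since $\sum_ib_i\le2$, the last term is at most $4/M$, and the expected number of tables visited is at most $2$. If $h=k-1$, the first term is $y(y/8)^{1-2^{1-k}}\le2x^{2-2^{1-k}}$. Otherwise $\beta>\frac14$, and it is at most $y^2/2\le2x^2$. Placing the symbols takes time $\Oh(kr)$, and the algorithm of~\cite{Szewczyk} takes time linear in the number of entries of each table.
\end{proof}

For example, take $r=256$ and $M=4096$. The best single table can lose more than $0.064$ nats per symbol. With one escape, \eqref{eq:explicit} is below $0.0064$ for every source. Doubling the total of the single table would only about halve its loss.

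Algorithm~\ref{alg:chain} need not return the best tree for a given source. In contrast to the case of one table, that problem is hard.

\begin{theorem}\label{thm:np}
Given symbol counts and a power of two $M$, all in binary, it is NP-hard to decide whether the empirical law has $\rho_2(p,M)=0$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Partition}~\cite{Karp}, with positive integers $a_1,\dots,a_n$ of sum $2B$. Let $M$ be the least power of two above $4B$, and take the counts
\[
2a_1,\ \dots,\ 2a_n,\quad M-2B,\quad M-2B-1,\quad1,
\]
whose sum is $2M$. Suppose that $q=p$. The two symbols with odd counts cannot be entries of the root, so they lie behind the escape. Its frequency $e$ is therefore at least $M/2-B>M/4$. The symbol of count $1$ has a frequency $m$ with $em=M/2$, which forces $e=M/2$. The other counts behind the escape then sum to $2B$. They cannot include $M-2B$, so some of the $a_i$ sum to $B$.

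Conversely, put such a subset and the two odd counts behind an escape of frequency $M/2$. Use the counts as frequencies there, and the halved counts in the root. Then $q=p$.
\end{proof}

\section{Worst-case cost with unlimited tables}

We next remove the limit on $k$; the result is also needed in Section~\ref{sec:k}. Put $\lambda=\log\frac M{M-1}$, so that $1/M<\lambda\le2/M$. Write $d(t\|t')$ for the divergence between $(t,1-t)$ and $(t',1-t')$, and let $d^*(t)=\min_{1\le i<M}d(t\|i/M)$.

\begin{lemma}\label{lem:tent}
For an integer $1\le g\le\lceil M/2\rceil$ and real $0\le s\le g$, we have $d^*(s/M)\le\lambda(1-s/g)$.
\end{lemma}

\begin{proof}
Round $s$ to a nearest positive integer $i$. As $d(s/M\|i/M)$ is convex in $s$, it suffices to check the ends of the rounding intervals. Equality holds at $s=0$ and at $s=g$. The other ends are $s=j-\frac12$ with $2\le j\le g$ and $i\in\{j,j-1\}$. There $M\,d(s/M\|i/M)=\delta(s,i)+\delta(M-s,M-i)$, which by~\eqref{eq:up} is at most
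\[
\frac1{4j}+\frac1{8(M-j)}\quad\text{or}\quad
\frac1{8(j-1)}+\frac1{4(M-j+1)},
\]
respectively. Both are at most $1/(2j)$, because $2\le j\le\lceil M/2\rceil\le2M/3$. Finally $1/(2j)\le(g-j+\frac12)/g$ and $1/M<\lambda$.
\end{proof}

\begin{theorem}\label{thm:all}
Let $r,M\ge2$, with no relation assumed between them. Every $p$ satisfies
\[
\rho_{r-1}(p,M)\le\bigl(1-\min_ap_a\bigr)\log\frac M{M-1}.
\]
Moreover $W_k(r,M)\ge\log\frac M{M-1}$ for every $k$, with equality if $k\ge r-1$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\gamma=\lfloor M/2\rfloor/M$. Lemma~\ref{lem:tent} and the symmetry $d^*(t)=d^*(1-t)$ give $d^*\le\lambda f$, where
\[
f(t)=\frac{\gamma-t}{\gamma}\ \ (t\le\gamma),\qquad
f(t)=\frac{t-\gamma}{1-\gamma}\ \ (t\ge\gamma).
\]
Sort the symbols so that $p_1\ge\dots\ge p_r$. We split this list recursively, using one table with two entries for each split.

Consider a block of at least two consecutive symbols, of mass $P$. Let $t_i$ be the fraction of its mass on symbols of index at most $i$, and choose $j$ with $t_{j-1}\le\gamma<t_j$. Then
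\[
\gamma f(t_{j-1})+(1-\gamma)f(t_j)=p_j/P<1,
\]
so some $i\in\{j-1,j\}$ has $f(t_i)\le p_j/P<1$. Cut the block after symbol $i$. Both parts are non-empty, since $f(0)=f(1)=1$. The new table contributes $Pd^*(t_i)\le\lambda p_j\le\lambda p_i$ to~\eqref{eq:chain}. Each of the positions $1,\dots,r-1$ is cut exactly once, so the total is at most $\lambda(1-p_r)$.

\emph{Lower bound.} The root has at least two entries, so every symbol has weight at most $(M-1)/M$. A point mass therefore has divergence at least $\lambda$ in every tree.
\end{proof}

\section{Worst-case cost with \texorpdfstring{$k$}{k} tables}\label{sec:k}

The bound of Theorem~\ref{thm:chain} never falls below $x^2$. To do better, we spread the mass over about $\ell$ tables, which makes the rounding $\ell$ times finer. We gain a second factor of $\ell$ by putting together symbols whose relative rounding errors nearly agree, because a common error cancels when a table is normalised. The divergence is quadratic in the error, and this accounts for the fourth power.

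For a set $S$ of symbols, let $p^S$ be the conditional law on $S$.

\begin{lemma}\label{lem:group}
Let $r\le M/2$, let $\ell\ge1$ be an integer, and let $A$ be a set of symbols of mass at most $b$. Then $A$ contains at most $12\ell$ disjoint groups that cover all of $A$ except for mass at most $b/2$, and such that every group $S$ satisfies
\[
\rho_1(p^S,M)\le\frac{4x^2}{\ell^4}+\frac4M.
\]
\end{lemma}

\begin{proof}
Set aside the symbols with $p_a<b/(4r)$, whose mass is at most $b/4$. For the others put
\[
u=\frac b{4\ell M},\qquad s_a=\frac{p_a}u\ge\frac\ell x,\qquad m_a=\lceil s_a\rceil.
\]
The ratios $m_a/s_a$ lie in $[1,1+x/\ell)$. Divide this interval into $\ell$ bins of length $\eta=x/\ell^2$, and list the symbols of each bin by non-increasing $m_a$.

While the $m_a$ left in a bin sum to more than $M$, remove a group from it. The group is the first symbol alone if that symbol has $m_a>M$, and otherwise the longest prefix with sum $M'\le M$. In the latter case the next symbol does not fit, so the group $S$ satisfies
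\begin{equation}\label{eq:deficit}
M-M'<\min_{a\in S}m_a\le M'.
\end{equation}
Thus the $m_a$ of every group sum to more than $M/2$. All the $m_a$ together sum to at most $\frac32b/u=6\ell M$, so there are at most $12\ell$ groups. The symbols left in the bins have mass at most $\ell Mu=b/4$.

A group of one symbol has divergence zero. For any other group $S$, put $z_a=m_aM/M'$, and round the $z_a$ up or down to integers $m'_a$ with sum $M$. Then $m'_a\ge m_a$ and $m_a\le z_a\le2m'_a$. Moreover
\[
\begin{aligned}
\sum_{a\in S}(z_a-m'_a)^2&\le\sum_{a\in S}|z_a-m'_a|\\
&\le\sum_{a\in S}\bigl((z_a-m_a)+(m'_a-m_a)\bigr),
\end{aligned}
\]
and the last sum is $2(M-M')$. So~\eqref{eq:deficit} gives $\sum_{a\in S}(z_a-m'_a)^2/m'_a\le2$. The ratios $m_a/s_a$ in $S$ agree within a factor $1+\eta$, whence $|Mp^S_a-z_a|\le\eta z_a$. By~\eqref{eq:up},
\[
\begin{aligned}
\KL(p^S\|m'/M)&\le\frac2M\sum_{a\in S}\frac{\eta^2z_a^2+(z_a-m'_a)^2}{m'_a}\\
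&\le4\eta^2+\frac4M.
\end{aligned}
\]
This is the required bound.
\end{proof}

For the lower bound, observe that the entries of a table of weight $Q$ have weights in $(Q/M)\mathbb Z$. A heavy table therefore rounds coarsely, while a light table can serve little mass. The following sets of symbols exploit both facts. For an integer $n$ and $b,w>0$ with $nb\le8wM$, an \emph{$(n,b,w)$-comb} is a set of $n$ symbols with probabilities
\[
\frac{8w}n+\frac an\cdot\frac bM,\qquad a=0,\dots,n-1.
\]
Its mass is at most $16w$.

\begin{lemma}\label{lem:comb}
Let $p$ contain an $(n,b,w)$-comb, and let $1\le j\le n/8$. Suppose that the tables of a tree can be divided into at most $j$ heavy ones, each of weight at least $b$, and light ones of total weight at most $w$. Then
\[
\KL(p\|q)\ge2^{-15}\frac{n^2b^2}{j^2M^2w}.
\]
\end{lemma}

\begin{proof}
Put $\pi=8w/n$, $u=b/M\le\pi$ and $\eta=u/(16j)$. Call a symbol of the comb \emph{good} if $|p_a-q_a|<\eta$. A good symbol has $q_a>\pi/2$, so at most $2w/\pi=n/4$ good symbols are entries of light tables.

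The entries of a heavy table have weights in $u'\mathbb Z$ for some $u'\ge u$. On the circle $\mathbb R/u'\mathbb Z$, the probabilities of the comb are at mutual distance at least $u/n$. Hence this table has at most $2\eta n/u+1\le n/(4j)$ good entries.

It follows that at least $n/2$ symbols of the comb are not good. Since $p_a+\eta\le4\pi$, each of them contributes at least $\eta^2/(8\pi)$ by~\eqref{eq:low}. The total $n\eta^2/(16\pi)$ is the stated bound.
\end{proof}

\begin{theorem}\label{thm:main}
For all $k\ge1$ and $2\le r\le M/2$,
\[
W_k(r,M)=\Theta\!\left(\frac1M+\frac{x^{2-2^{1-k}}}{\max\{1,k-\kappa\}^4}\right),
\]
where the implied constants are absolute.
\end{theorem}

\begin{proof}
Denote the second summand by $F$.

\emph{Upper bound.} Let $k_1=\lceil\kappa\rceil+1$. If $k<k_1+600$, then $k-\kappa<602$ and Theorem~\ref{thm:chain} suffices. Otherwise let $\ell=\lfloor(k-k_1)/600\rfloor$, so that $\ell\ge1$ and $\ell=\Omega(k-\kappa)$.

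For the integers $0\le i<4\log_2\ell$ in turn, apply Lemma~\ref{lem:group} to the symbols not yet in a group, with $b=2^{-i}$ and with $\lceil2^{-i/8}\ell\rceil$ in place of $\ell$. This makes at most $24\ell\sum_i2^{-i/8}\le300\ell$ groups and leaves a remainder of mass at most $\ell^{-4}$.

Give each group one table. Code the remainder by Algorithm~\ref{alg:chain} with $k_1$ tables; since $x^{-2^{1-k_1}}\le2$, its conditional divergence is at most $4/M+4x^2$. Finally, treat the groups and the remainder as symbols and join them by Theorem~\ref{thm:all}, which takes at most $300\ell$ more tables. The tree has at most $600\ell+k_1\le k$ tables, and by~\eqref{eq:chain} its divergence is at most
\[
\lambda+\frac4M+\frac{4x^2}{\ell^4}\Bigl(1+\sum_{i\ge0}2^{-i/2}\Bigr)
\le\frac6M+\frac{18x^2}{\ell^4}.
\]

\emph{Lower bound.} Let $h$ be the largest integer in $[0,k-1]$ such that $h=0$ or $x^{2^{-h}}\le2^{-5}$. Put
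\[
\beta=x^{2^{-h}},\qquad L=k-h,\qquad G=\frac{x^2}{\beta L^4}.
\]
If $L>1$, the maximality of $h$ gives $\beta>2^{-10}$, and hence $h>\kappa-4$. In all cases, then, $L\le5\max\{1,k-\kappa\}$. Also $\beta\le x^{2^{1-k}}$, so $G\ge F/625$. As $W_k>1/M$ by Theorem~\ref{thm:all}, it suffices to prove $W_k=\Omega(G)$ when $G\ge32/M$. This assumption gives
\[
r=xM\ge32L^4\beta^{1-2^h}\ge32\cdot4^hL.
\]

For $0\le i\le h$ define
\[
n_i=\Bigl\lfloor\frac r{2^{i+2}}\Bigr\rfloor,\qquad
b_i=\frac{16^i\beta^{2^i-1}}{2^7L}.
\]
Then $n_i\ge r/2^{i+3}$ and $n_i\ge8\cdot2^hL\ge8(L+i)$. For $i<h$ we have
\[
16x\le\frac{b_{i+1}}{b_i}\le\frac12,\qquad
\frac{b_i^2}{b_{i+1}}=\frac{16^{i-1}}{2^7L\beta}.
\]
Let $p$ contain the following disjoint sets: an $(n_0,b_0,2^{-6})$-comb, an $(n_i,b_i,2b_{i+1})$-comb for each $0\le i<h$, and $n_h$ symbols of probability zero. The condition $nb\le8wM$ holds for each comb, because $n_i\le xM$. These sets use fewer than $3r/4$ symbols and mass at most $\frac14+32b_0\le\frac12$. The other symbols share the remaining mass equally.

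Take any tree with at most $k$ tables. List their weights as $1=Q_1\ge\dots\ge Q_k$, padding with zeros if necessary. Let $i\in\{0,\dots,h\}$ be the largest index with $Q_{L+i}\ge b_i$, if there is one.

\emph{Case 1: there is no such index.} Then $L>1$, and fewer than $L$ tables have weight at least $b_0$. The others have total weight at most $(L-1)b_0+\sum_ib_i\le2Lb_0=2^{-6}$. Lemma~\ref{lem:comb}, applied to the first comb with $j=L$, gives divergence $\Omega(x^2/L^4)$. This is $\Omega(G)$ because $\beta>2^{-10}$.

\emph{Case 2: $i<h$.} The first $j=L+i\le2^iL$ tables have weight at least $b_i$. The others have total weight at most $b_{i+1}+\dots+b_h\le2b_{i+1}$. Lemma~\ref{lem:comb}, applied to the comb with index $i$, gives divergence
\[
\Omega\!\left(\frac{x^2}{16^iL^2}\cdot\frac{b_i^2}{b_{i+1}}\right)
=\Omega\!\left(\frac{x^2}{\beta L^3}\right)=\Omega(G).
\]

\emph{Case 3: $i=h$.} Every table has weight at least $b_h$, so each symbol of probability zero contributes $\delta(0,q_a)=q_a\ge b_h/M$. Since $\beta^{2^h}=x$, the total is at least $n_hb_h/M\ge2^{-10}x^2/(\beta L)=\Omega(G)$.
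\end{proof}

Thus, for $k\le\kappa+\Oh(1)$ and in particular for fixed $k$, no arrangement of tables improves on the worst-case guarantee of Algorithm~\ref{alg:chain} by more than a constant factor. The theorem also tells how many tables are needed to reach $\Oh(1/M)$. For fixed $\varepsilon>0$ and $r\le M^{1/2-\varepsilon}$, a bounded number suffices. For $r=\lfloor\sqrt M\rfloor$ the number is $\log_2\log_2M\pm\Oh(1)$, and for $r=\lfloor M/2\rfloor$ it is $\Theta(M^{1/4})$.

\section{Worst-case cost with one escape}

For two tables the constant can be found as well. The loss is asymptotic to that of unlimited tables up to $r=(54M)^{1/3}$, and grows beyond that point.

\begin{theorem}\label{thm:two}
As $x=r/M\to0$, uniformly in $r\ge2$,
\[
W_2(r,M)=(1+o(1))\max\Bigl\{\frac1M,\ \frac{x^{3/2}}{\sqrt{54}}\Bigr\}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Here $N\sim M$ and $y\sim x$. Call a symbol \emph{cold} if $p_a\le1/N$, and let $n$ be the number of cold symbols. Put
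\[
\alpha=\max\{n/r,1/9\},\qquad\tau=(8\alpha y)^{-1/2},
\]
so that $\tau\to\infty$. Place the symbols with $p_a\le\tau/N$ in the second table, and let $n'$ of them be not cold. This table has mass $P\le(n+n'\tau)/N=\Oh(\sqrt y)$.

We add up the charges~\eqref{eq:charge}. Each of the $r-n-n'$ symbols in the root is charged at most $1/(8N\tau)=\alpha y\tau/N$. The cold symbols together are charged at most $\alpha yP\le y^2+n'\alpha y\tau/N$. The other symbols of the second table together are charged at most $yP^2/8=\Oh(y^2)$. Apart from $\Oh(y^2)$, the symbols are therefore charged at most
\begin{equation}\label{eq:54}
(r-n)\frac{\alpha y\tau}N
=\Bigl(1-\frac nr\Bigr)\sqrt{\frac\alpha8}\;y^{3/2}\le\frac{y^{3/2}}{\sqrt{54}}.
\end{equation}
Here we used $(1-t)\sqrt t\le2/\sqrt{27}$ on $[0,1]$, and $\frac13\le2/\sqrt{27}$.

It remains to account for the escape, if the second table is not empty. Let $\sigma=y^{-3/4}$. If $P\ge\sigma/N$, the escape is charged $o(1/M)$ and we are done. Suppose that $P<\sigma/N$.

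If some symbol in the root has $p_a\le\sigma/N$, move it to the second table. The new mass satisfies $\tau/N<P\le2\sigma/N$. The escape is now charged at most $1/(8N\tau)=o(1/M)$, and all entries of the second table together at most $yP=o(1/M)$. The symbols in the root are still covered by~\eqref{eq:54}.

If there is no such symbol, the symbols in the root together are charged at most $y/(8\sigma)=o(y^{3/2})$. The entries of the second table are charged at most $yP=o(1/M)$, and the escape at most $1/N$. Each case gives the claimed bound.

\emph{Lower bound.} Since $W_2>1/M$, we may assume $x^{3/2}\ge1/M$. Then $r\ge x^{-1/2}\to\infty$. Take $n=\lfloor r/3\rfloor$ symbols of probability zero and $r-n-1$ \emph{warm} symbols of probability $\tau/M$, where now $\tau\in\mathbb Z+\frac12$ and $\tau\sim\sqrt{M/(8n)}$. The warm symbols have mass $\Oh(\sqrt x)$, and the last symbol takes the rest.

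Consider any tree with at most two tables. By~\eqref{eq:low}, a warm symbol in the root contributes at least $1/(M(8\tau+4))$. Suppose that the second table contains warm symbols, of total mass $w$ and total weight $Q$. Both tables then have weight at least $Q$, so each symbol of probability zero contributes at least $Q/M$. By the log-sum inequality, these two kinds of symbols together contribute at least
\[
\begin{aligned}
\delta(w,Q)+\frac{nQ}M
&=\delta\Bigl(w,Q+\frac{nQ}M\Bigr)+w\log\Bigl(1+\frac nM\Bigr)\\
&\ge w\log\Bigl(1+\frac nM\Bigr).
\end{aligned}
\]
Wherever the warm symbols are placed, the divergence is thus at least
\[
\frac{r-n-1}M\min\Bigl\{\frac1{8\tau+4},\ \tau\log\Bigl(1+\frac nM\Bigr)\Bigr\}.
\]
This is asymptotic to $\frac23x\sqrt{x/24}=x^{3/2}/\sqrt{54}$.
\end{proof}

\section{Conclusion}

The worst-case loss of about $r/M$ nats in frequency normalisation is a consequence of using a single table. One escape reduces it to order $1/M+(r/M)^{3/2}$, and Theorem~\ref{thm:main} gives its order for every number of tables when $r\le M/2$. With unlimited tables the worst case is $\log\frac M{M-1}$, whatever the size of the alphabet. We have not optimised the constants in Theorem~\ref{thm:main}. The sharp constants for fixed $k\ge3$, and the dependence on $k$ when $r>M/2$, remain open.

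\end{document}
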